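# Doubly logarithmic approximation for capacitated inventory routing with facility location

Claude

*Autonomous unpublished manuscript*

**Keywords:** Approximation algorithms; Inventory routing; Facility location; Limited fleet

## Abstract

In the Inventory Routing Problem with Facility Location (IRPFL), one opens depots, schedules deliveries and routes vehicles of capacity $U$ so as to minimize the opening, holding and routing costs. Known multi-period guarantees require each trip to serve a single customer. We remove this restriction. For metric distances, monotonic holding costs and integer demands of size at most $U$, we give a randomized $O(\log\log\min\{n,U\})$-approximation, where $n$ is the number of customers. If each depot has only $K$ vehicles and demands are splittable, the same bound holds for every fixed $\varepsilon>0$, provided that our vehicles may carry $(1+\varepsilon)U$ items.

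## 1. Introduction

A supplier that manages the stock of its customers must decide where to place depots, when to deliver, and how to combine deliveries into trips. The last two decisions form the Inventory Routing Problem (IRP) [5]. In the models used in practice, a trip makes several stops, vehicles have a capacity, and only a few vehicles are available in each period [3].

Approximation algorithms cover only parts of this picture. Those that allow trips with several stops typically assume one given depot and no limit on the quantity shipped in a period [6,17]. To include the choice of depots, Jiao and Ravi [14] restricted every trip to a single customer, which gives the Star Inventory Routing Problem with Facility Location (SIRPFL). Once the depots are fixed, SIRPFL separates into one Inventory Access Point problem (IAP) per customer. The improvements of Byrka and Lewandowski [7] and of Marfurt Alarcón and Pedrosa [16] rely on this separation.

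We study the problem that SIRPFL was introduced to simplify. Its customers share trips and compete for vehicles, so it does not separate.

### 1.1. Problem definitions

An instance of IRPFL has a metric space $(V,w)$, periods $1,\dots,T$, a set $\mathcal F\subseteq V$ of depots with opening costs $f_j\ge0$, and $n$ customers in $V$. Each demand $a$ has a customer $i_a$, a due period $t_a$ and an integer size $d_a\ge 1$. A customer may have several demands due in one period. An item of $a$ delivered in period $s\le t_a$ incurs a holding cost $h_a(s)\in[0,\infty]$. Holding costs are *monotonic*, meaning that $h_a$ is nonincreasing. For a set $A$ of demands, $d(A)$ is its total size.

A *trip* takes place in one period. It leaves an open depot, delivers at most $U$ items to any number of customers, and returns to the same depot. Its cost is its length. Each open depot has $K\ge1$ vehicles, and so dispatches at most $K$ trips per period. We allow $K=\infty$, which is the assumption made in SIRPFL. The goal is to serve all demands at minimum opening, holding and routing cost.

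As in [14], we assume $d_a\le U$; a larger demand must be listed as several demands. In the *splittable* version, a demand may be divided arbitrarily among trips and periods. In the *unsplittable* version, it must travel on one trip. We write $\mathrm{OPT}$ for the splittable optimum, assumed finite. It is also a lower bound for the unsplittable version. Finally, let
$$M=\max\{4,\min\{n,U\}\}.$$

### 1.2. Related works

For the capacitated splittable and unsplittable versions of SIRPFL, Jiao and Ravi [14] obtained factors 24 and 48. These were lowered to 3.236 and 6.029 in [7], and to 2.905 and 4.649 in [16].

For uncapacitated IRP with one depot, constant factors are known for tree metrics [10] and for periodic policies [11]. In general metrics, Nagarajan and Shi [17] gave an $O(\log T/\log\log T)$-approximation for polynomial holding costs. Bosman and Olver [6] improved this to $O(\log\log\min\{n,T\})$.

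For a single period, Harks, König and Matuschke [13] gave a constant factor for capacitated location routing. Carrasco Heine, Demleitner and Matuschke [8] added depot capacities, which their algorithm exceeds by $\varepsilon U$. Zhao, Su and Xiao [20] treated limited fleets at given depots, using vehicles of capacity $(1+\varepsilon)U$. We are not aware of an earlier guarantee that combines several periods, depot opening and trips with several stops.

### 1.3. Our results

We give a randomized polynomial-time algorithm for splittable IRPFL whose expected cost is
$$O(\varepsilon^{-4}\log\log M+\varepsilon^{-6})\cdot\mathrm{OPT}.$$
At each open depot it uses $K$ vehicles of capacity $(1+\varepsilon)U$ or, if preferred, $\lceil(1+\varepsilon)K\rceil$ vehicles of capacity $U$. For unlimited fleets it violates no constraint and extends to unsplittable demands. Table 1 lists the results.

**Table 1.** Guarantees for capacitated IRPFL, for fixed $\varepsilon>0$.

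| Problem | Previous work | This paper | Vehicles of capacity $U$ per depot |
|---|---|---|---|
| Unlimited fleets, either version | direct trips [7,14,16], or $T=1$ [13] | $O(\log\log M)$ | unlimited |
| $K$ vehicles, splittable | related models with $T=1$ [8,20] | $O(\log\log M)$ | $\lceil(1+\varepsilon)K\rceil$ |
| $K$ vehicles, unsplittable | none known to us | $O(\log\log M)$ | $2\lceil(1+\varepsilon)K\rceil$ |

In terms of $n$, this equals the bound of [6] for one depot and no capacities, although we do not recover their bound in terms of $T$. The bound $O(\log\log U)$ depends on neither $n$ nor $T$, and appears to be new even for one depot.

We start from an idea of Bosman and Olver [6]: sample fractional routes, and attach a missed demand to an early sampled visit of another demand on the same route. With a limited fleet, this can overload a period. We therefore move items only to demands that have enough volume to absorb them, and show that such demands are almost always found nearby. The fractional repair is so cheap that a second, denser sample can round it. A similar two-stage scheme appears in [1]. To turn load bounds that hold in expectation into bounds that always hold, we average several adaptive rounds, of which at most two can overload any given depot in a given period.

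Section 2 presents the relaxation and known tools. Section 3 opens the depots and removes small demands. Section 4 gives the rounding, the main theorem and its consequences.

## 2. The relaxation and some known tools

Variable $z_j$ represents opening depot $j$. Variable $x_{ajs}$ is the fraction of demand $a$ shipped from $j$ in period $s$, and exists only if $s\le t_a$ and $h_a(s)<\infty$. Variable $y^{js}_e$ is half the number of times that the trips from $j$ in period $s$ traverse edge $e$. We write $\delta(S)$ for the edges leaving $S\subseteq V$.

$$\min\ \sum_j f_jz_j+\sum_{j,s,e}w(e)\,y^{js}_e+\sum_{a,j,s}d_a\Big(h_a(s)+\frac{w(j,i_a)}{U}\Big)x_{ajs}$$

subject to $x,y,z\ge0$ and

$$\sum_{j,s}x_{ajs}=1\qquad\text{for all }a,\tag{1}$$

$$\sum_s x_{ajs}\le z_j\le1\qquad\text{for all }a,j,\tag{2}$$

$$y^{js}(\delta(S))\ge x_{ajs}\qquad\text{for all }a,j,s\text{ and }S\text{ with }i_a\in S,\ j\notin S,\tag{3}$$

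$$\sum_a d_ax_{ajs}\le KUz_j\qquad\text{for all }j,s.\tag{4}$$

If $K=\infty$, we replace $K$ by the number of demands, so that (4) follows from (2). A trip of length $\ell$ carries at most $U$ items, each to a customer within distance $\ell/2$. Hence each of the two distance terms is at most half of the routing cost, and the program has value at most $\mathrm{OPT}$. It is solvable in polynomial time, since (3) is separated by minimum cuts.

We use two published results.

**Fact 1** (Bang-Jensen, Frank and Jackson [4]; weighted version by Post and Swamy [18], applied to the bidirected graph). *Given rational edge capacities $y\ge0$, a root $j$ and a rational $z>0$, one can find in polynomial time weighted trees containing $j$, of total weight $z$, with two properties. Each edge $e$ lies in trees of total weight at most $2y_e$. Each vertex $i$ lies in trees of total weight at least the smaller of $z$ and the capacity of a minimum $j$–$i$ cut.*

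**Fact 2** (Shmoys and Tardos [19]). *A fractional assignment of jobs to machines, with job sizes and assignment costs, can be rounded in polynomial time within its support and without increasing the cost. After the removal of one job from each machine, no machine exceeds its fractional load.*

We also use the Chernoff bound $\Pr[X<\mu-t]\le e^{-t^2/(2\mu)}$, where $X$ is a sum of independent 0–1 variables with mean $\mu$. The last tool is tour partitioning [2,12], in the following form.

**Lemma 1.** *Let a connected graph of length $\ell$ contain a depot $j$ and customers $i_a$ that must receive quantities $g_a$. Put $Q=\sum_a g_a$ and $\Lambda=\sum_a g_aw(j,i_a)/U$. For any $U'\ge U$, the quantities can be delivered from $j$ by $\lceil Q/U'\rceil$ trips of capacity $U'$ and total length at most $2\ell+4\Lambda$. If every $g_a\le U$, they can be delivered without splitting by trips of capacity $U$ and total length at most $2\ell+8\Lambda$.*

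**Proof.** Take a tour of length at most $2\ell$. If $Q\le U'$, it suffices. Otherwise let $k=\lceil Q/U'\rceil\le2Q/U$. Arrange the quantities in tour order on a circle of circumference $Q$, and cut it at $k$ equally spaced points with a random offset. Each arc becomes a trip. Joining the ends of the arcs to $j$ has expected cost $2k\Lambda U/Q\le4\Lambda$.

For the second claim, take $U'=U$ and deliver each quantity that is cut by its own direct trip. This adds at most $4\Lambda$ in expectation. In both cases the best offset is found among polynomially many candidates. □

## 3. A fractional plan with open depots

Fix $\alpha\le1/8$ with $1/\alpha$ an integer. Constants hidden in $O(\cdot)$ do not depend on $\alpha$.

Let $F$ be a set of open depots. A *slot* is a pair $(j,s)$ of a depot in $F$ and a period. Each demand $a$ will have a *window* $I_a$, an interval of periods in which it may be served. Given an assignment of items to slots, its *load* is the largest quantity assigned to one slot. Its *radial cost* is the sum, over all items, of the distance from the assigned depot to the customer, divided by $U$.

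A *plan* is a family of connected graphs $P$. Each has a slot $(j_P,s_P)$ with $j_P\in P$, a weight $y_P>0$, and shares $0\le x_{aP}\le y_P$. We require $\sum_Px_{aP}=1$, and allow $x_{aP}>0$ only if $i_a\in P$ and $s_P\in I_a$. The plan assigns $d_ax_{aP}$ items to the slot of $P$. Its *cost* is $\sum_Py_Pw(P)$ plus its radial cost.

A *schedule* assigns all items to slots within their windows and gives one graph $G_s$ for each period. Every customer that receives items in period $s$ must be connected in $G_s$ to some open depot, not necessarily an assigned one. The *length* of the schedule is $\sum_sw(G_s)$.

We first open the depots, using filtering [15] and the clustering of [9]. Capacity is moved between depots in the same way in all periods.

**Lemma 2.** *One can compute a set $F$, windows $I_a=[l_a,t_a]$, and a plan of cost $O(\mathrm{OPT})$ and load at most $(1+O(\alpha))KU$, such that*
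$$\sum_{j\in F}f_j+\sum_ad_ah_a(l_a)\le\mathrm{OPT}/\alpha .$$
*The graphs of each slot have total weight at most 2.*

**Proof.** Let $(x,y,z)$ be optimal for the relaxation, and ignore depots with $z_j=0$. Let $l_a$ be the first period with $\sum_j\sum_{s\le l_a}x_{ajs}\ge\alpha$. By monotonicity,
$$\alpha\, h_a(l_a)\le\sum_{j,s}h_a(s)x_{ajs}.\tag{5}$$

For $v\in V$, let $R(v)$ be the least radius such that the depots within that distance of $v$ have $z$-mass at least $\alpha$. Then $R(u)\le R(v)+w(u,v)$ for all $u,v$.

Scan the depots by nondecreasing $R$, and make $j$ a *center* unless an earlier center lies within $2R(j)$. Form clusters by assigning each depot to a nearest center. If $j$ is assigned to $c$, then $w(j,c)\le2R(j)$, and so $R(c)\le3R(j)$. Distinct centers $c,c'$ are more than $2\max\{R(c),R(c')\}$ apart. Thus the cluster of $c$ contains every depot within $R(c)$ of $c$.

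List the depots of this cluster by nondecreasing distance from $c$, as consecutive intervals of lengths $z_j$. Cut the list into pieces of length $\alpha$, the last possibly shorter. The first piece is full and lies within $R(c)$ of $c$. Open the cheapest depot of each full piece. This costs at most $\sum_jf_jz_j/\alpha$ over all clusters, which together with (5) proves the displayed bound.

Send the mass of the first piece to the depot opened for it. Send the mass of each later piece to the depot opened for the preceding piece. Let $\tau_{jj'}$ be the mass sent from $j$ to $j'$. If $\tau_{jj'}>0$, then
$$w(j,j')\le w(j,c)+\max\{R(c),w(j,c)\}\le5R(j).$$
A depot overlaps at most $1/\alpha+1$ pieces, so $\sum_j\tau_{jj'}\le1+2\alpha$.

Now discard $x_{ajs}$ if $s<l_a$ or $w(j,i_a)<R(i_a)$. By (2), each demand loses at most a fraction $2\alpha$. Apply Fact 1 to $y^{js}$, root $j$ and value $z_j$. By (2) and (3), each remaining $x_{ajs}$ can be divided among the trees containing $i_a$ so that no share exceeds the weight of its tree. Delete the trees without shares.

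If $a$ has a share in a tree $P$ rooted at $j$, then
$$R(j)\le R(i_a)+w(j,i_a)\le2w(j,i_a)\le2w(P).$$
Replace $P$ by one copy for each $j'$ with $\tau_{jj'}>0$. The copy has the extra edge $jj'$ and slot $(j',s)$, and its weight and shares are multiplied by $\tau_{jj'}/z_j$. Lengths and radial costs grow by a factor of at most 11. Each slot has total weight at most $1+2\alpha$ and, by (4), load at most $(1+2\alpha)KU$.

Finally, rescale the shares of each demand to sum to 1, and divide all weights by $1-2\alpha$. □

The rounding will depend on the ratio between $U$ and the smallest demand. This ratio is at most $U$, and the next lemma makes it polynomial in $n/\alpha$. It plays the role of the horizon reduction in [6], but it also nearly preserves loads.

**Lemma 3.** *Consider a plan of cost $W$ and load at most $C$, where $C\ge U$, with total weight at most 2 in each slot. Let $\kappa=(4n)^3/\alpha^6$. One can compute new demands with sizes in $[U/\kappa,U]$, and a plan for them of cost $O(W/\alpha)$ and load at most $(1+O(\alpha))C$. Every schedule for the new demands gives one for the old demands with no larger length, radial cost or load.*

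**Proof.** Put $m=4n/\alpha$ and fix a customer $i$. Lay the graphs containing $i$ on a line in chronological order, as consecutive intervals of lengths $y_P$. A demand $a$ of $i$ has density $x_{aP}/y_P\le1$ on the interval of $P$, and this density has integral 1. Call the intervals $[km,(k+1)m)$, for integers $k$, *blocks*.

The graphs with period in $I_a$ form an interval of the line. Shrink it until its ends are multiples of $\alpha$, which loses at most $2\alpha$ of the integral. Cut it at the block boundaries into *parts*. At most two parts are not whole blocks. Discard such a part if the integral over it is below $\alpha$. Distribute the $d_a$ items over the remaining parts in proportion to the density. Loads and radial costs grow by a factor of at most $1/(1-4\alpha)$.

For each interval $Z$ that occurs as a part, pool the items of all parts equal to $Z$ into one new demand. Its window is the range of periods spanned by $Z$, which lies in the window of each contributing demand.

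Add dummy items uniformly on $Z$, with density $U/m$ if $Z$ is a block and $U\alpha^2/m^3$ otherwise. In the first case the new demand has size at least $U$. In the second, $Z$ has length at least $\alpha$, so the size is at least $U\alpha^3/m^3=U/\kappa$.

A point of the line lies in one block and in at most $(m/\alpha)^2$ other intervals $Z$. Over all customers, a graph $P$ therefore receives at most $2nUy_P/m=\alpha Uy_P/2$ dummy items. They add at most $\alpha U$ to the load of a slot and at most $W$ to the radial cost.

Let $x_{ZP}$ be the fraction of the new demand $Z$ that lies on $P$. If $Z$ is not a block, each contributing density is at most $1/\alpha$ times its integral over $Z$. Thus $x_{ZP}\le y_P/\alpha$, and it suffices to divide all weights by $\alpha$.

If $Z$ is a block, move the share $x_{ZP}$ to a new graph in the same slot, consisting of the edge $j_Pi$ and having weight $x_{ZP}$. Since $Z$ has at least $U$ items, the weighted length of these edges is at most the radial cost of $Z$.

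Finally, divide each demand larger than $U$ into equal demands of size in $(U/2,U]$, with the same shares. To recover the old demands from a schedule, divide each delivery proportionally among its contributors and omit the dummy items. □

## 4. An $O(\log\log M)$-approximation

Take a plan of cost $W$ and load at most $C$, where $C\ge U$. Suppose that all demand sizes lie in $[U/\kappa,U]$ for some $\kappa\ge4$.

We first turn its graphs into trips. For each $P$, cut $[0,y_P]$ at the values $x_{aP}$. Each resulting interval gives a copy of $P$, whose weight is the length of the interval. The copy carries in full every demand whose share is at least the right end of the interval. Apply the second part of Lemma 1 to each copy.

We obtain weighted trips, called *routes* and again denoted by $P$. Route $P$ carries a set $A_P$ of whole demands, with $d(A_P)\le U$ and hence $|A_P|\le\kappa$. The routes of each demand have total weight 1. The load and radial cost are unchanged, and $\sum_Py_Pw(P)\le8W$.

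After splitting routes into copies if necessary, divide the routes of each demand $a$ chronologically into a *head* of weight $\alpha$ and a *tail* of weight $1-\alpha$. No route in the head is later than a route in the tail. These correspond to the sow and reap phases of [6]. Let $r_a\in I_a$ be the earliest period in the head.

We sample with the sorting device that underlies Fact 2.

**Lemma 4.** *Suppose that each of finitely many objects has a slot, a weight and a size at most $U$. Call weight times size its volume. For any $\lambda>0$, there is a random multiset, called a $\lambda$-sample, with the following properties. It consists of independent draws of at most one object each. The expected multiplicity of an object is $\lambda$ times its weight. In a slot of total volume $v$, the sampled objects always have total size at most $\lambda v+U$.*

**Proof.** In each slot, lay the objects on a line by nonincreasing size, each with length $\lambda$ times its weight. Draw one uniform point from each interval $[k,k+1)$ that meets the line, and take the object at that point, if any. The first draw has size at most $U$. Each later draw has size at most the average size over the preceding interval. □

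The size of a route $P$ is $d(A_P)$, and sampled objects are counted with multiplicity. Set
$$L=\lceil\log_2\kappa\rceil+1,\qquad \eta=\frac{\alpha^2}{8L^2},\qquad \Delta=\Big(\frac2{\alpha^2}\Big)^{1/\alpha},$$
$$\lambda_2=\Big\lceil\frac{2\ln(\Delta\kappa)}{\alpha^2}\Big\rceil,\qquad q=\frac{\alpha^2}{\lambda_2L^6},\qquad \lambda_1=\Big\lceil\frac{2\ln(2\Delta/q)}{\alpha^2}\Big\rceil .$$
Then $\lambda_1,\lambda_2\ge1/\alpha$ and
$$\lambda_1=O\big(\alpha^{-2}\log L+\alpha^{-3}\log(1/\alpha)\big).\tag{6}$$

Algorithm 1 builds a complete schedule in each of $1/\alpha$ rounds. It repairs its first sample with *patches*, which are defined below. For a set $X$ of demands and a slot $o$, let
$$\Phi_o(X)=\sum_{P\text{ in slot }o}y_P\,d(A_P\cap X)\le C .$$

> **Algorithm 1** Rounding a plan to a schedule.
>
> Set $O_1=O_2=\emptyset$. Repeat steps 1–4 for $1/\alpha$ rounds, with fresh randomness.
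>
> 1. Take a $\lambda_1$-sample of the routes. A demand *fails* if fewer than $(1-2\alpha)\lambda_1$ of its sampled routes have slots outside $O_1$, or if fewer than $\alpha\lambda_1/2$ sampled routes lie in its head. Let $X_1$ be the set of failed demands. Divide every other demand equally among its sampled routes with slots outside $O_1$.
> 2. Build the patches for $X_1$, and delete the home patches with slots in $O_2$. Take a $\lambda_2$-sample of the remaining patches. Let $X_2$ be the set of demands of $X_1$ that lie in fewer than $(1-3\alpha)\lambda_2$ sampled patches. Divide each demand of $X_1\setminus X_2$ equally among its sampled patches.
> 3. Cut each demand of $X_2$ into $1/\alpha$ equal jobs. Assign each job fractionally to slots according to the weights of the demand's routes. Round by Fact 2, using radial costs. Join the customer of each job to its nearest open depot in the assigned period.
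> 4. For $k=1,2$, add to $O_k$ every slot $o$ with $\Phi_o(X_k)>\alpha C$.
>
> Return the average of the assignments of all rounds. Let $G_s$ consist of the sampled routes, the sampled patches and the edges of step 3 that belong to period $s$.

**Segments.** Fix a round and a route $P$. List, in visiting order, the demands that have $P$ in their tail. Halve this list recursively down to single demands, and call the resulting sublists *segments*. They form a binary tree with at most $L$ levels. The *length* of a segment is the length of $P$ between its first and last customers.

Within a segment we also use a second order, by nonincreasing $r_a$ with ties broken in a fixed way. A *prefix* is a nonempty initial set in this second order. It has *rank* $k$ if its total size lies in $(2^{-k}U,2^{1-k}U]$, so $1\le k\le L$. The segment is *good* if
$$d(H\cap X_1)\le\eta\, d(H)\qquad\text{for every prefix }H,\tag{7}$$
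and *bad* otherwise.

**Patches.** A patch consists of a set of failed demands, a slot, a weight and a connected graph. Its size is the total size of its demands.

Send each failed demand in the list of $P$ to the smallest good segment containing it, if there is one. Its rank is the rank of the prefix of that segment that ends at it. Demands with the same segment and rank form a *group*. The failed demands that lie in no good segment form the *home group*.

The home group, if nonempty, gives one *home patch*. It has the slot of $P$ and weight $y_P/(1-\alpha)$.

For any other group $B$, let $H$ be the shortest prefix of its segment that meets $B$. Call the demands of $H^+=H\setminus X_1$ its *hosts*. By (7), $H^+$ is nonempty. A host $b$ has $n_b\ge\alpha\lambda_1/2$ sampled routes in its head. For each host $b$ and each such route $P'$, create a patch for $B$ that is *attached* to $P'$. It has the slot of $P'$ and weight
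$$\frac{y_P}{1-\alpha}\cdot\frac{d_b}{d(H^+)}\cdot\frac1{n_b}.$$

The graph of a patch follows the segment tree. Represent each segment by its first customer in visiting order. From the leaf of each member of the group, join successive representatives up to the segment of the group. Then join that segment's representative to $i_b$. For a home patch, continue up to the root and join its representative to $j_P$.

We first show that patches respect the windows and put little volume on the sampled routes.

**Lemma 5.** *The patches of each $a\in X_1$ have total weight 1 before deletions, and their periods lie in $I_a$. The patches attached to a sampled route $P'$ have total volume at most $\alpha\, d(A_{P'})/\lambda_1$.*

**Proof.** Each route $P$ in the tail of $a$ has exactly one group containing $a$, and the patches of that group have total weight $y_P/(1-\alpha)$. These weights sum to 1.

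A home patch has period $s_P\in I_a$. If $b$ is a host of the group of $a$, then $b$ precedes $a$ in the second order, so $r_b\ge r_a$. Moreover, $P'$ is in the head of $b$ and $P$ is in its tail. Thus $r_a\le r_b\le s_{P'}\le s_P$, and $s_{P'}\in I_a$.

Consider a group $B$ with prefix $H$. The prefix that ends at the last member of $B$ has the same rank as $H$, so its size is at most $2d(H)$. Applying (7) to both prefixes gives
$$d(B)\le2\eta\, d(H)\le4\eta\, d(H^+).$$
A demand $b$ hosts at most $L^2$ groups of each route in its tail, one for each level and rank. Since its tail has weight $1-\alpha$, the volume attached to $P'$ is at most
$$\sum_{b\in A_{P'}}L^2\cdot4\eta\, d_b\cdot\frac{2}{\alpha\lambda_1}=\frac{\alpha\, d(A_{P'})}{\lambda_1}.\qquad\square$$

Next, we bound the failure probabilities. They are taken over all rounds up to the current one.

**Lemma 6.** *In every round, each demand lies in $X_1$ with probability at most $q$, and in $X_2$ with probability at most $1/\kappa$.*

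**Proof.** Fix $k\in\{1,2\}$. Suppose that each slot lies in $O_k$ at the start of the round with probability at most $p$. By Markov's inequality, with probability at least $1-p/\alpha$, the routes of $a$ with slots in $O_k$ have weight at most $\alpha$. Condition on a history in which this holds.

For $k=1$, the number of sampled routes of $a$ outside $O_1$ has mean between $(1-\alpha)\lambda_1$ and $\lambda_1$. The number in its head has mean $\alpha\lambda_1$. So $a$ fails with probability at most
$$e^{-\alpha^2\lambda_1/2}+e^{-\alpha\lambda_1/8}\le2e^{-\alpha^2\lambda_1/2}\le q/\Delta=:\beta_1 .$$

For $k=2$, condition also on step 1, and suppose $a\in X_1$. Its deleted patches have weight at most $\alpha/(1-\alpha)\le2\alpha$. The number of its sampled patches thus has mean between $(1-2\alpha)\lambda_2$ and $\lambda_2$. So $a\in X_2$ with probability at most
$$e^{-\alpha^2\lambda_2/2}\le1/(\kappa\Delta)=:\beta_2 .$$

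In both cases, $\Pr[a\in X_k]\le\pi:=\beta_k+p/\alpha$. Then $\mathbb E[\Phi_o(X_k)]\le\pi C$, so step 4 adds a given slot to $O_k$ with probability at most $\pi/\alpha$. In the next round we may replace $p$ by $p+\pi/\alpha$, which multiplies $\pi$ by $1+1/\alpha^2\le2/\alpha^2$. Initially $p=0$. Hence $\pi\le\Delta\beta_k$ in all rounds. □

We can now bound the cost of the schedule.

**Lemma 7.** *Algorithm 1 returns a schedule of expected length $O(\lambda_1W/\alpha)$ and expected radial cost $O(W)$.*

**Proof.** Each round assigns all items within their windows, by Lemma 5. The graph of each patch meets an open depot or a sampled route of the same period. So the output is a schedule. It suffices to show that one round has expected length $O(\lambda_1W)$ and expected radial cost $O(W)$.

*Step 1.* The sampled routes have expected length at most $8\lambda_1W$. Each delivers at most $2U/\lambda_1$ items, so the expected radial cost is $O(W)$.

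*Step 2.* Suppose that a prefix of rank $k$ violates (7). Then the longest prefix of rank $k$ has failed demands of total size above $\eta2^{-k}U$. This prefix does not depend on the sample, and the expected size of its failed demands is at most $q2^{1-k}U$. By Markov's inequality and a union bound over the ranks, a segment is bad with probability at most $2Lq/\eta$.

For a segment $\sigma$ of $P$, let $\ell^+(\sigma)$ be the length of its parent, or $w(P)$ if $\sigma$ is the root. Segments on one level are disjoint, so $\sum_\sigma\ell^+(\sigma)\le2Lw(P)$.

A patch climbs out of $\sigma$ only if $\sigma$ is bad, and the edge it uses has length at most $\ell^+(\sigma)$. This includes the last edge of a home patch. The leaf of a failed demand is bad, so an attached patch climbs out of some child $\sigma$ of its good segment. Its last edge also has length at most $\ell^+(\sigma)$. Thus the length of a patch is at most twice the sum of $\ell^+$ over the segments it climbs out of.

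At most $L(L-1)+1\le L^2$ groups climb out of one segment. Let $Y$ be the sum of weight times length over all patches. Then
$$\mathbb E[Y]\le\sum_P\frac{y_P}{1-\alpha}\cdot2L^2\cdot2Lw(P)\cdot\frac{2Lq}{\eta}=O\Big(\frac{L^6q}{\alpha^2}W\Big)=O\Big(\frac W{\lambda_2}\Big).$$
So the sampled patches have expected length $O(W)$.

Given step 1, the expected quantity delivered through a patch is at most twice its volume. The distance from its depot to any of its customers is at most its length, plus $w(P')$ if it is attached to $P'$. By Lemma 5, the conditional expected radial cost is at most
$$2Y+\frac{2\alpha}{\lambda_1}\sum_{P'\text{ sampled}}w(P'),$$
which has expectation $O(W)$.

*Step 3.* The radial cost is at most $W$ by Fact 2. Let $D_a$ be the distance from $i_a$ to $F$. By Lemma 6 and $d_a\ge U/\kappa$, the expected length is at most
$$\sum_a\frac{D_a}{\alpha\kappa}\le\sum_a\frac{d_aD_a}{\alpha U}\le\frac W\alpha\le\lambda_1W.\qquad\square$$

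The bound on the load holds for every outcome of the samples.

**Lemma 8.** *The returned schedule has load at most $(1+O(\alpha))C$.*

**Proof.** Fix a slot $o$ and a round. By Lemma 4, the routes sampled in $o$ have total size at most $\lambda_1C+U\le(1+\alpha)\lambda_1C$. Step 1 therefore assigns at most $(1+O(\alpha))C$ items to $o$, and none if $o\in O_1$.

By Lemma 5, the attached patches in $o$ have volume at most $\alpha(1+\alpha)C$. The home patches have volume at most $\Phi_o(X_1)/(1-\alpha)$, and they are deleted if $o\in O_2$. If $v$ is the remaining volume, then Lemma 4 shows that step 2 assigns at most $(v+\alpha U)/(1-3\alpha)$ items to $o$. By Fact 2, step 3 assigns at most $\Phi_o(X_2)+\alpha U$.

With $O_1$ and $O_2$ taken at the start of the round, the total is at most
$$\mathbf 1[o\notin O_1]\,C+\mathbf 1[o\notin O_2]\,\Phi_o(X_1)+\Phi_o(X_2)+O(\alpha C).\tag{8}$$

Since $X_2\subseteq X_1$, we have $\Phi_o(X_2)\le\Phi_o(X_1)$ and $O_2\subseteq O_1$. Suppose that $o$ enters neither set for the first time in this round. There are three cases.

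- If $o\notin O_1$, the second and third terms of (8) are each at most $\alpha C$.
- If $o\in O_1\setminus O_2$, the first term vanishes and the third is at most $\alpha C$.
- If $o\in O_2$, the first two terms vanish.

In each case (8) is at most $(1+O(\alpha))C$. There are at most two other rounds, and in those (8) is at most $(3+O(\alpha))C$. Averaging over the $1/\alpha$ rounds proves the lemma. □

A schedule may connect a customer to one depot while assigning its items to another. We resolve this in each period by clustering and reassignment, following the approach of [8].

**Lemma 9.** *Consider a schedule of length $\Gamma$, radial cost $\Lambda$ and load $C'$, and let $U'\ge U$. All items can be delivered in their assigned periods by trips of capacity $U'$ and total length $O(\Gamma+\Lambda/\alpha)$, with at most $\lceil(C'+2\alpha U)/U'\rceil$ trips per slot.*

**Proof.** Fix a period $s$, with radial cost $\Lambda_s$. Choose a forest in $G_s$ that covers the served customers and has exactly one open depot in each tree. List the items of each tree in the order of a depth-first tour. Cut the list into *batches* of exactly $\alpha U$ items and one smaller remainder. The paths through the batches have total length at most $2w(G_s)$. Give each remainder to the depot of its tree.

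The schedule assigns each batch fractionally to depots. Let the cost of giving a batch to $j$ be the distance from $j$ to the nearest customer of the batch. The fractional assignment costs at most $\Lambda_s/\alpha$. Round it by Fact 2, and link each batch to its depot by an edge of that cost. Each depot now ships at most $C'+2\alpha U$ items.

For each depot, its tree, links and batch paths form a connected graph. These graphs have total length at most $3w(G_s)+\Lambda_s/\alpha$. The new radial cost obeys the same bound. Indeed, a batch has at most $U$ items, each within the length of its link and path from the depot, and a remainder lies within the length of its tree. Apply Lemma 1 at each depot. □

Combining the lemmas gives the main result.

**Theorem 1.** *Consider splittable IRPFL with metric distances, monotonic holding costs, integer demands $1\le d_a\le U$, and $K$ vehicles of capacity $U$ at every open depot. For $0<\varepsilon\le1$, there is a randomized algorithm, polynomial in the input size and $1/\varepsilon$, that serves all demands at expected cost*
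$$O(\varepsilon^{-4}\log\log M+\varepsilon^{-6})\cdot\mathrm{OPT}.$$
*In each period, each open depot dispatches at most $K$ trips of capacity $(1+\varepsilon)U$. Alternatively, the algorithm can use at most $\lceil(1+\varepsilon)K\rceil$ trips of capacity $U$.*

**Proof.** Apply Lemma 2. If $U\le n$, take $\kappa=M$. Otherwise apply Lemma 3. In both cases,
$$W=O(\mathrm{OPT}/\alpha),\qquad C=(1+O(\alpha))KU,\qquad L=O(\log(M/\alpha)).$$
Run Algorithm 1, recover the original demands, and apply Lemma 9. The numbers of routes, patches and draws are polynomial.

By Lemma 8, a sufficiently small $\alpha=\Theta(\varepsilon)$ gives $C'+2\alpha U\le(1+\varepsilon)KU$. The choices $U'=(1+\varepsilon)U$ and $U'=U$ give the two fleet bounds.

Every item is delivered within its window. By Lemma 2 and monotonicity, the opening and holding costs total at most $\mathrm{OPT}/\alpha$. By Lemmas 7 and 9, the expected routing cost is $O(\lambda_1\mathrm{OPT}/\alpha^2)$, and (6) gives the stated bound. □

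**Consequences for related problems.** For unsplittable demands, take the solution with trips of capacity $U$. Apply Fact 2 with demands as jobs and trips as machines. Run each trip twice, the second time for the one job that Fact 2 removes. No demand is split, the windows are respected, and the routing cost at most doubles. Hence the cost bound of Theorem 1 holds for the unsplittable version with $2\lceil(1+\varepsilon)K\rceil$ vehicles per depot. Taking $K=\infty$ and $\varepsilon=1$ gives a guarantee with no violation.

**Corollary 1.** *Under the same assumptions on distances, holding costs and demands, IRPFL with unlimited fleets has a randomized $O(\log\log M)$-approximation in both the splittable and the unsplittable version.*

Theorem 1 also covers storage limits when holding costs are charged per item and period. Suppose that a customer has cumulative demand $D(s)$ and may keep at most $S$ items at the end of a period, for an integer $S$. Number its items in order of consumption. Give the $u$-th item infinite holding cost before the first period $s$ with $D(s)+S\ge u$. Items with equal release and due periods form one demand, so the customer has at most $2T$ demands.

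A policy that respects the storage limit meets these release periods when items are consumed in order of arrival. Conversely, meeting them enforces the limit. The holding cost is unchanged, since it depends only on the stock levels. Thus the theorem applies to the classical setting of one depot, one vehicle and finite tanks. The tanks are never exceeded, and only the vehicle is enlarged.

Finally, no rounding of our relaxation can achieve this bound without some enlargement of a finite fleet. Take $K=1$, $U=T$ and one depot of zero opening cost. A customer at the depot needs $U-1$ items in each period and cannot store them. A customer at distance 1 needs $U$ items in period $T$ and stores them for free. The relaxation has value at most 2. Every feasible solution visits the second customer in all periods, at cost $2T$. We leave open whether another method attains a doubly logarithmic factor with the exact fleet.

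## References

[1] F. Abbasi, M. Adamczyk, M. Bosch-Calvo, J. Byrka, F. Grandoni, K. Sornat, A. Tinguely, An $O(\log\log n)$-approximation for submodular facility location, in: ICALP, 2024.

[2] K. Altinkemer, B. Gavish, Heuristics for unequal weight delivery problems with a fixed error guarantee, Oper. Res. Lett. (1987).

[3] C. Archetti, L. Bertazzi, G. Laporte, M.G. Speranza, A branch-and-cut algorithm for a vendor-managed inventory-routing problem, Transp. Sci. (2007).

[4] J. Bang-Jensen, A. Frank, B. Jackson, Preserving and increasing local edge-connectivity in mixed graphs, SIAM J. Discrete Math. (1995).

[5] W.J. Bell, L.M. Dalberto, M.L. Fisher, A.J. Greenfield, R. Jaikumar, P. Kedia, R.G. Mack, P.J. Prutzman, Improving the distribution of industrial gases with an on-line computerized routing and scheduling optimizer, Interfaces (1983).

[6] T. Bosman, N. Olver, Improved approximation algorithms for inventory problems, arXiv:1912.00101 (2019).

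[7] J. Byrka, M. Lewandowski, Concave connection cost facility location and the star inventory routing problem, arXiv:1912.00770 (2019).

[8] O.F. Carrasco Heine, A. Demleitner, J. Matuschke, Bifactor approximation for location routing with vehicle and facility capacities, Eur. J. Oper. Res. (2023).

[9] M. Charikar, S. Guha, É. Tardos, D.B. Shmoys, A constant-factor approximation algorithm for the $k$-median problem, J. Comput. Syst. Sci. (2002).

[10] M. Cheung, A.N. Elmachtoub, R. Levi, D.B. Shmoys, The submodular joint replenishment problem, Math. Program. (2016).

[11] T. Fukunaga, A. Nikzad, R. Ravi, Deliver or hold: approximation algorithms for the periodic inventory routing problem, in: APPROX, 2014.

[12] M. Haimovich, A.H.G. Rinnooy Kan, Bounds and heuristics for capacitated routing problems, Math. Oper. Res. (1985).

[13] T. Harks, F.G. König, J. Matuschke, Approximation algorithms for capacitated location routing, Transp. Sci. (2013).

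[14] Y. Jiao, R. Ravi, Inventory routing problem with facility location, in: WADS, 2019; arXiv:1905.00148.

[15] J.-H. Lin, J.S. Vitter, Approximation algorithms for geometric median problems, Inf. Process. Lett. (1992).

[16] M.Á. Marfurt Alarcón, L.L.C. Pedrosa, Improved approximation for the capacitated inventory access point problem, Oper. Res. Lett. 49 (2021) 874–876.

[17] V. Nagarajan, C. Shi, Approximation algorithms for inventory problems with submodular or routing costs, Math. Program. (2016).

[18] I. Post, C. Swamy, Linear programming-based approximation algorithms for multi-vehicle minimum latency problems, in: SODA, 2015.

[19] D.B. Shmoys, É. Tardos, An approximation algorithm for the generalized assignment problem, Math. Program. (1993).

[20] J. Zhao, Y. Su, M. Xiao, Improved approximation algorithms for the multiple-depot split delivery vehicle routing problem, arXiv:2601.01841 (2026).
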